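\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}

\title{Optimizing the Integer Programming Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask for the smallest and the largest integer programming gap of a matrix as the cost vector moves along a line segment. For $d\times n$ matrices of fixed format, both problems are solvable in polynomial time if $n-d\le 2$, and both are NP-complete otherwise. One equation in four variables suffices for hardness, although each single value of the gap is computable in polynomial time.
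\end{abstract}

\section{Introduction}

Let $A$ be an integer $d\times n$ matrix of rank $d$. We compare the program
\begin{equation}\label{ip}
\text{Minimize}\quad c\cdot u\quad\text{subject to}\quad Au=b,\ \ u\in\nn^n
\end{equation}
with its linear relaxation, in which $u\ge0$ may be real. Call $c$ \emph{admissible} if $c\cdot u\ge0$ for all $u\ge0$ in $\ker A$, so that both programs are bounded. The \emph{integer programming gap} $\gap(A,c)$ is the largest difference between their optimal values, over all $b$ for which (\ref{ip}) is feasible.

Ho\c sten and Sturmfels \cite{HS} proved that $\gap(A,c)$ is computable in polynomial time for fixed $n$. They also showed that it is a piecewise linear function of $c$, linear on the cones of what they call the \emph{gap fan}. The first result concerns a single cost vector, and the second carries no complexity bound. We ask whether the two can be combined. Can one find the best and the worst cost vector in a given range?

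The simplest range is a segment, which arises whenever two objectives are weighted against each other. The input consists of $A$, two admissible rational vectors $c^0,c^1$, and a rational number $\gamma$.
\begin{quote}
\textsc{MinGap}: Is $\gap(A,c)\le\gamma$ for some $c\in[c^0,c^1]$?\\
\textsc{MaxGap}: Is $\gap(A,c)\ge\gamma$ for some $c\in[c^0,c^1]$?
\end{quote}
Our main result decides the complexity of both problems in every format.

\begin{thm}\label{main}
Fix integers $1\le d<n$.
\begin{itemize}
\item[(a)] If $n-d\le2$, then the minimum and the maximum of $\gap(A,c)$ on $[c^0,c^1]$ can be computed in polynomial time.
\item[(b)] If $n-d\ge3$, then \textsc{MinGap} and \textsc{MaxGap} are NP-complete.
\end{itemize}
\end{thm}

The proof has a consequence that does not mention costs. For a full-dimensional rational polyhedral cone $C$, let $\operatorname{depth}(C)$ be the supremum, over all translates $y+C$, of the Hausdorff distance in the maximum norm between $y+C$ and its integer hull.

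\begin{thm}\label{haus}
Computing $\operatorname{depth}(C)$ is NP-hard for cones in $\rr^3$ given by four inequalities.
\end{thm}

Computing a single gap is known to be NP-hard when the dimension varies \cite{Ali,EHPS}, and bounds for knapsacks appear in \cite{AHO}. In fixed dimension, Eisenbrand and Shmonin \cite{ES} extended the algorithmic result of \cite{HS} to arbitrary inequality systems, still for one cost vector. The closest hardness results that we know are due to Eisenbrand and H\"ahnle \cite{EH}, for minimizing the number of lattice points in a translated polygon, and to Nguyen and Pak \cite{NP}, for integer sentences of the form $\exists\forall\exists$ and for a bilevel quadratic program. Those reductions use either many inequalities or prescribed ranges for the quantified integer variables. In our problem the right-hand side cannot be restricted, and the only parameter is real and occurs only in the objective.

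We reduce from the quadratic congruence problem of Manders and Adleman \cite{MA}, which was used for quartic integer optimization in \cite{DHKW}. Along a segment, the gap function is built from sawtooth waves whose phases are fractional linear functions of the parameter. Two waves with different poles drift apart quadratically, and we make their teeth coincide at the solutions of the congruence. The waves ride on a curved graph whose curvature would hide these coincidences. The main work is to cancel that curvature within codimension three.

Section 2 passes from matrices to cones. Sections 3 and 4 contain the constructions for the minimum and the maximum. The algorithm for codimension two is in Section 5. In Section 6 we prove Theorem \ref{haus}, extend the hardness to nonnegative matrices, and give an approximation scheme.

Here is a small example of a sawtooth. A customer pays $b$ cents with pennies and coins worth $N$ cents, and receives change in the same coins. Paying a penny costs $t$, receiving one costs $1-t$, and the large coins are free. Thus $A=[\,1\ \ {-1}\ \ N\ \ {-N}\,]$ and $c=(t,1-t,0,0)$, and
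$$\gap(A,c)\;=\;\max_{0\le j\le N}\ \min\{\,tj,\ (1-t)(N-j)\,\}.$$
This function has $2N-2$ linear pieces on $[0,1]$. Its local maxima lie on the parabola $Nt(1-t)$ at $t=i/N$. Its local minima lie on the parabola $(N-1)t(1-t)$ at $t=i/(N-1)$.

\section{From cones to knapsacks}

The \emph{size} of a rational number is its binary length. We use the proximity theorem \cite[Theorem 17.2]{Sch} in the following form. There is an explicit number $\rho_A$ of polynomial size such that, if (\ref{ip}) is feasible and bounded, every optimal solution $v$ of the relaxation has an optimal integer solution $u$ with $\|u-v\|_1\le\rho_A$.

\begin{lemma}\label{cont}
For admissible $c,c'$ we have $|\gap(A,c)-\gap(A,c')|\le\rho_A\|c-c'\|_\infty$. On a rational segment, the gap attains its minimum and its maximum at rational points of polynomial size.
\end{lemma}

\begin{proof}
If $v$ is a vertex, then $u-v$ lies in a finite set $Y$ of rational vectors of polynomial size and $1$-norm at most $\rho_A$, independent of $b$ and $c$. For each $b$, the difference of the two optimal values is continuous in $c$ and always equals some $c\cdot y$ with $y\in Y$. It therefore has the stated Lipschitz property, and so does its maximum over $b$. On a segment, the gap is affine between consecutive crossing points of the functions $c\cdot y$.
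\end{proof}

For fixed $n$ the gap can be evaluated at a rational point in polynomial time, by \cite[Theorem 1.2]{HS} or \cite[Theorem 4.2 and \S5]{ES}. Hence both of our problems lie in NP.

Let $B$ be an integer matrix with three columns and rank three, such that $Be>0$ for some $e$. For a nonnegative combination $w$ of its rows, put
$$\mu(B,w)\;=\;\sup_{y\in\rr^3}\ \min\{\,w\cdot(p-y)\ :\ p\in\zz^3,\ B(p-y)\ge0\,\}.$$
This is the largest gap among the real translates of the cone $\{Bx\ge0\}$. We call $w$ \emph{positive} if it is a combination of all rows of $B$ with positive coefficients. The next lemma approximates $\mu$ by the gap of a knapsack. A similar approximation is used for Frobenius numbers in \cite{AG}.

\begin{lemma}\label{transfer}
Given such a $4\times3$ matrix $B$, positive rational $w^0,w^1$, and a rational $\varepsilon\in(0,1]$, one can compute in polynomial time a nonzero $A\in\zz^{1\times4}$ and admissible $c^0,c^1$ such that
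$$\bigl|\gap(A,(1-t)c^0+tc^1)-\mu(B,(1-t)w^0+tw^1)\bigr|\le\varepsilon\qquad(0\le t\le1).$$
\end{lemma}

\begin{proof}
Write $B=P\binom{\Delta}{0}Q$ in Smith normal form and put $E=P\binom{0}{I}Q$, where $0$ is a single row. For every integer $M$, the last three rows of $M\binom{\Delta}{0}+\binom0I$ have determinant one. So the columns of $MB+E$ form a basis of $\ker A\cap\zz^4$ for some integer row $A$. Choose $c^i$ with $c^i(MB+E)=w^i$, and put $B'=B+E/M$. Up to an additive constant, the programs (\ref{ip}) are the programs
\begin{equation}\label{ineq}
\min\{\,w\cdot p\ :\ p\in\zz^3,\ B'p\ge\beta\,\},\qquad\beta\in\tfrac1M\zz^4 .
\end{equation}

We use maximum norms, and compare vectors with scalars coordinatewise. By positivity, we can compute $\rho\ge1$ of polynomial size such that, for all $w\in[w^0,w^1]$ and $h\ge0$, we have $\mu(B,w)\le\rho$ and
$$Bx\ge-h\quad\Longrightarrow\quad\|x\|\le\rho\,(h+\max\{0,w\cdot x\}).$$
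Let $M\ge2\rho\|E\|$. If $Bx\ge0$ or $B'x\ge-1/M$, then we may take $h=(\|E\|\|x\|+1)/M$, and we get $\|x\|\le2\rho(1+\max\{0,w\cdot x\})$. In particular $c^0$ and $c^1$ are admissible.

Fix $e$ with $Be\ge1$ and $\delta>0$ with $\delta\,w^i\cdot e\le\varepsilon$ for $i=0,1$. Choose $M$ so that also $M\delta\ge1+\|E\|\,(2\rho(\rho+2)+\delta\|e\|)$. For every $x$ with $w\cdot x\le\rho+1$ we then have
$$Bx\ge0\ \Rightarrow\ B'(x+\delta e)\ge0,\qquad\quad B'x\ge-\tfrac1M\ \Rightarrow\ B(x+\delta e)\ge0 .$$
Let $y$ be optimal for the relaxation of (\ref{ineq}). There is a lattice point $p$ such that $x=p-y-\delta e$ satisfies $Bx\ge0$ and $w\cdot x\le\mu$. By the first implication, $p$ is feasible. Hence $\gap\le\mu+\varepsilon$.

Conversely, given any $y$, obtain $\beta$ by rounding $B'y$ down. By the previous paragraph (\ref{ineq}) is feasible. An optimal $p$ satisfies $w\cdot(p-y)\le\gap\le\rho+1$ and $B'(p-y)\ge-1/M$. By the second implication, $p$ lies in the translate of the cone with apex $y-\delta e$. Since $y$ was arbitrary, $\mu\le\gap+\varepsilon$.
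\end{proof}

Call a triple of integers $(a,q,r)$ with $0\le a<q$ and $1\le r\le q$ \emph{solvable} if $j^2\equiv a\pmod q$ for some integer $1\le j\le r$. Deciding this is NP-complete \cite{MA}. We assume that $q$ exceeds a sufficiently large absolute constant. All constants implied by $O(\cdot)$ are absolute.

\begin{prop}\label{gadgets}
For each of (a) and (b) below, one can compute from $(a,q,r)$ in polynomial time a $4\times3$ matrix $B$ as above, a compact interval $I$, positive vectors $w(t)$ and numbers $\lambda(t)>0$ depending affinely on $t\in I$, and a number $\eta>0$, all given by rational data, with the stated property.
\begin{itemize}
\item[(a)] If $(a,q,r)$ is solvable, then $\mu(B,w(t))\le\lambda(t)-\eta$ for some $t\in I$. Otherwise $\mu(B,w(t))\ge\lambda(t)+\eta$ for all $t\in I$.
\item[(b)] If $(a,q,r)$ is solvable, then $\mu(B,w(t))\ge\lambda(t)+\eta$ for some $t\in I$. Otherwise $\mu(B,w(t))\le\lambda(t)-\eta$ for all $t\in I$.
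\end{itemize}
\end{prop}

The two parts are proved in the next two sections.

\medskip\noindent
{\sl Proof of Theorem \ref{main}(b):}
Apply Lemma \ref{transfer} with $\varepsilon\le\eta/2$. This gives $A$ and an affine family of costs $c(t)$. The vectors $c(t)/\lambda(t)$ again fill a segment, and the gap is positively homogeneous in $c$. So we obtain equivalent instances of \textsc{MinGap} and \textsc{MaxGap} with $\gamma=1$. In these instances the optimum differs from $1$ by at least a computable positive number of polynomial size. For other formats, take the direct sum of $A$ with an identity matrix of order $d-1$, add $n-d-3$ zero columns, and give the new variables cost zero. \qed

\section{The smallest gap}

For a lattice $\LL\subseteq\zz^3$ of finite index and $c>0$, the \emph{lattice programming gap} of \cite[\S2]{HS} is
$$\gap(\LL,c)=\max_{z\in\zz^3}\ \min\{\,c\cdot u\ :\ u\in\nn^3,\ u-z\in\LL\,\}.$$
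If the columns of $B$ form a basis of $\LL$, then $Bp\ge By$ is equivalent to $Bp\ge\lceil By\rceil$ for $p\in\zz^3$. This gives the known identity (cf.\ \cite{Kan,Ali})
\begin{equation}\label{kannan}
\mu(B,cB)=\gap(\LL,c)+c_1+c_2+c_3 .
\end{equation}
For positive integers $K$ and $m$ we use the lattice
$$\LL=\{\,u\in\zz^3\ :\ mu_1-u_2+u_3\equiv0\pmod{Km}\,\}.$$
Its gap has a closed form. Write $\{x\}$ for the fractional part of $x$, and put
\begin{gather*}
U=c_1,\qquad V=mc_2,\qquad S=U+V,\qquad\ell=c_2+c_3,\qquad W=\frac{c_3S}{\ell}-U,\\
\sigma=\frac{KU}{S},\qquad\zeta=\{\sigma\}-\frac U{U+W},\qquad\psi(x)=\min\bigl(c_3\{x\},\,c_2(1-\{x\})\bigr).
\end{gather*}

\begin{lemma}\label{formula}
If $c>0$, $W\ge0$ and $\sigma<K-1$, then
$$\gap(\LL,c)=V\sigma+\frac{W^2}{U+W}+\max\Bigl(-W\zeta-\psi\Bigl(\frac{S-S\{\sigma\}}{\ell}\Bigr),\ \ U\zeta-\psi\Bigl(\frac S\ell\Bigr)\Bigr).$$
\end{lemma}

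\begin{proof}
We adapt the classical description of lattice-free triangles in the plane \cite{Sca}. The map $u\mapsto(u_1,u_2-u_3)$ identifies $\zz^3/\LL$ with $\zz^2/\Lambda$, where $\Lambda$ is spanned by $(1,m)$ and $(K,0)$. Put
$$\alpha(x)=c_1x_1+c_2x_2,\qquad\beta(x)=c_1x_1-c_3x_2 .$$
If $x_1\ge0$, the cheapest $u\in\nn^3$ over $x$ costs $\max(\alpha(x),\beta(x))$. Let $k=\lfloor\sigma\rfloor$ and $\xi=\{\sigma\}$. The vectors $f=(1,m)$ and $g=(K-k-1,\,-(k+1)m)$ form a basis of $\Lambda$. We have $g_1>0$, $\alpha(f)=S$, $\alpha(f+g)=S\xi$ and $\beta(f)=-\ell W/c_2$, so
\begin{equation}\label{signs}
\alpha(g)\le0\le\alpha(f+g),\qquad\beta(f)\le0\le\beta(f+g).
\end{equation}
Define
$$H(P,Q)=\max_{j\in\zz}\ \min(P-c_2j,\ Q+c_3j)=\frac{c_3P+c_2Q}{\ell}-\psi\Bigl(\frac{P-Q}\ell\Bigr),$$
and let $H_1=H(\alpha(f),\beta(f+g))$ and $H_2=H(\alpha(f+g),\beta(g))$. We claim that the gap equals $\max(H_1,H_2)-c_1$.

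For the lower bound, consider the coset of $(-1,-j)$. Its points with $x_1\ge0$ are $(-1,-j)+p$, where $p=if+i'g$ and $p_1\ge1$. Thus $\max(i,i')\ge1$. By (\ref{signs}), we have $\alpha(p)\ge\alpha(f)$ if $i>i'$, and $\beta(p)\ge\beta(f+g)$ if $i\le i'$. Maximizing over $j$ gives the bound $H_1-c_1$. Likewise $\alpha(p)\ge\alpha(f+g)$ if $i\ge i'$, and $\beta(p)\ge\beta(g)$ if $i<i'$. This gives $H_2-c_1$.

For the upper bound, start in any coset at a point $y$ with $y_1=0$ and $y_2\ge0$. Repeatedly move to $y+g$ if $y_1=0$, and to $y-f$ otherwise. The first coordinate stays in $[0,g_1]$ and the second decreases. So some step $y\to y'$ has $y_2\ge0>y_2'$, and the optimal value for the coset is at most $\min(\alpha(y),\beta(y'))$. The pair $(y,y')$ is $(x+f,\,x+f+g)$ or $(x+f+g,\,x+g)$, with $x_1\le-1$ in both cases. Taking $j=-x_2$ proves the claim.

Finally, $\beta(f+g)=S\xi+\ell km$ and $\beta(g)=S(\xi-1)+\ell(k+1)m$. Since $c_2S/\ell=V-W$, we get
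$$H_1=V\sigma+U+W-W\xi-\psi\bigl((S-S\xi)/\ell\bigr),\qquad H_2=V\sigma+W+U\xi-\psi(S/\ell).$$
Now substitute $\xi=\zeta+U/(U+W)$.
\end{proof}

We place our segment where the term $W^2/(U+W)$ has almost no curvature as a function of $c_3$.

\medskip\noindent
{\sl Proof of Proposition \ref{gadgets}(a):}
Put
\begin{gather*}
N=3q^4,\qquad R=8N^2/q,\qquad m=7R/3+1,\qquad V=3m,\\
U_0=R-12a/q,\qquad S_0=U_0+V,\qquad K=qN^2S_0 .
\end{gather*}
The numbers $R$, $m$, $K$ and $qU_0$ are integers. For $t\in I=[\frac34,r+\frac14]$ define the affine functions
$$\tau=\frac tN-\frac a{2N^2},\qquad y=t+\frac{U_0}{S_0}(4-3\tau),\qquad c(t)=\Bigl(U_0+\frac{S_0^2\,y}{KV},\ 3,\ 1+\tau\Bigr).$$
Then $0<\tau=O(q/N)$ and $U-U_0=O(N^{-2})$. Both $U$ and $W$ equal $R(1+O(q/N))$, and $\sigma/K$ is close to $1/8$. So Lemma \ref{formula} applies. We have
\begin{equation}\label{sigma}
\sigma=qN^2U_0+yS_0/S=qN^2U_0+y+O(q^2N^{-4}).
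\end{equation}
Since $U/(U+W)=(U/S)(4+\tau)/(1+\tau)$, it follows that
\begin{equation}\label{trough}
\sigma-\frac U{U+W}=qN^2U_0+t+O(q^2N^{-2}).
\end{equation}

Next we expand in $\tau$, using
$$R\tau=\frac{8Nt-4a}q,\qquad R\tau^2=\frac{8t^2}q+O(q^{-2}),\qquad R\tau^3=O(q^{-2}).$$
Since $(S_0-3)/4=2R-3a/q$, this gives
\begin{equation}\label{phases}
\begin{aligned}
\frac{S-3}\ell&=2R-\frac{4N}q\,t+\frac{t^2-a}q+O(q^{-2}),\\
\frac U{c_3}&=R-\frac{8N}q\,t+\frac{8(t^2-a)}q+O(q^{-2}).
\end{aligned}
\end{equation}
Moreover,
$$\frac{W^2}{U+W}=S_0-2U_0+\frac{U_0^2}{S_0}-\frac{3S_0}{4+\tau}+\frac{3U_0^2}{S_0(1+\tau)}+O(N^{-2}).$$
The coefficient of $\tau^2$ on the right is $-3S_0/64+3U_0^2/S_0$. This is $O(1)$, because $U_0=R+O(1)$ and $S_0=8R+O(1)$. Hence $W^2/(U+W)$ is affine in $t$ up to $O(q^{-2})$. By (\ref{sigma}), so is $V\sigma$.

The maximum of $\psi$ is $c_2c_3/\ell=\frac34+O(q/N)$, attained at $3/\ell$. The function $\varphi(x)=c_2c_3/\ell-\psi(x+3/\ell)$ satisfies
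$$\operatorname{dist}(x,\zz)\le\varphi(x)\le3\operatorname{dist}(x,\zz).$$
We have thus found an explicit affine function $\lambda_0>0$ with
\begin{gather*}
\gap(\LL,c(t))=\lambda_0(t)+\Phi(t)+O(q^{-2}),\\
\Phi=\max\Bigl(-W\zeta+\varphi\Bigl(\frac{S-3-S\{\sigma\}}\ell\Bigr),\ \ U\zeta+\varphi\Bigl(\frac{S-3}\ell\Bigr)\Bigr).
\end{gather*}

Suppose that $j$ solves the congruence. By (\ref{trough}) and continuity, $\sigma-U/(U+W)$ is an integer at some $t=j+O(q^2N^{-2})$. There $\zeta=0$ and $S\{\sigma\}/\ell=U/c_3$. Both numbers in (\ref{phases}) are within $O(q^{-2})$ of integers, so $\Phi(t)=O(q^{-2})$.

Suppose that there is no solution. Since $\varphi\ge0$, we have $\Phi\ge\min(U,W)|\zeta|\ge U|\zeta|/2$, and therefore
$$\varphi\bigl((S-3)/\ell\bigr)\le\Phi+U|\zeta|\le3\Phi .$$
If $\Phi(t)\le1$, then $\zeta=O(qN^{-2})$. By (\ref{trough}), $t=j+O(q^2N^{-2})$ for an integer $1\le j\le r$. As $q$ does not divide $j^2-a$, the first line of (\ref{phases}) gives $3\Phi(t)\ge1/q-O(q^{-2})$. So this last inequality holds on all of $I$.

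Let $\lambda=\lambda_0+c_1+c_2+c_3+\frac1{6q}$ and $\eta=\frac1{12q}$, and apply (\ref{kannan}). Repeating one row of the basis matrix makes it $4\times3$ and does not change $\mu$. \qed

\begin{rmk}
The number $\gap(\LL,c)$ is the diameter of the circulant digraph on $\zz/Km\zz$ with steps $m,-1,1$ of lengths $c_1,c_2,c_3$. We have shown that minimizing this diameter over a segment of length vectors is NP-hard.
\end{rmk}

\section{The largest gap}

For the maximum we use a cone over a quadrilateral. Two consecutive lattice planes matter. One carries a sawtooth like that of the Introduction, and the other cancels its curvature. Put
\begin{gather*}
D=2q^8+1,\qquad N=q^2D,\qquad R=3N-D,\qquad R'=\lfloor R/q\rfloor,\\
\kappa=\frac D{3N}=\frac1{3q^2},\qquad K=3q^2N^5 .
\end{gather*}
Note that $R=3N(1-\kappa)$ and that $\kappa K$ is an integer. For $t\in I=[\frac34,r+\frac14]$ define $\kappa_t$ by
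$$\kappa_tK=\kappa K+\frac12+\frac N{2R}+\frac{R\,(R't+a/q)}{R+t}.$$
Then $\kappa_t=\kappa+O(N/K)$, and
\begin{equation}\label{kappa}
\kappa_tK=\kappa K+\frac12+\frac N{2R}+R't+\frac{a-t^2}q+O(q^2/N).
\end{equation}
Our matrix and costs are
$$B=\begin{bmatrix}1&0&0\\0&1&0\\N&1&K(R+N)\\-N&1&K(R-N)\end{bmatrix},\qquad w(t)=\bigl(t,\ 1,\ \kappa_tK(R+t)\bigr).$$
The vector $w(t)$ is affine in $t$. It is the combination of the rows of $B$ with the positive coefficients $\pi_0t,\pi_0,\pi_1,\pi_2$, where
$$\pi_0=1-\kappa_t,\qquad\pi_1=\kappa_t\frac{N+t}{2N},\qquad\pi_2=\kappa_t\frac{N-t}{2N}.$$
These three numbers sum to one, and each is at least $\kappa/3$.

Modulo $\zz^3$, the apex of a translate of the cone is $(y_1,y_2,\sigma/K-1)$ with $y_1,y_2\in(0,1]$ and $0\le\sigma<K$. Let $\nu$ be the inner minimum in the definition of $\mu$ for this apex. Put $k=\lfloor y_1+\sigma\rfloor$ and $\theta=\{y_1+\sigma\}$. Define $f_1,f_2\in(0,1]$ by
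$$f_1\equiv y_2+\sigma R+N\theta,\qquad f_2\equiv y_2+\sigma R-N\theta\pmod1,$$
and let $v$ be the smallest of
\begin{align*}
v_0&=\kappa_t(K-\sigma)(R+t)+t(1-y_1)+1-y_2,\\
v_1&=(1-\kappa_t)\,\sigma(R+t)+(N-t)\theta+1-f_1,\\
v_2&=(1-\kappa_t)\,\sigma(R+t)+(N+t)(1-\theta)+1-f_2 .
\end{align*}

\begin{lemma}\label{three}
If $1\le\sigma\le K-1$, then $\nu=v$. Otherwise $\nu=O(N)$.
\end{lemma}

\begin{proof}
For $(x,z)\in\zz^2\times\zz$ put $x'=x-(y_1,y_2)+((z+1)K-\sigma)(1,R)$. The point lies in the translated cone if and only if $x\ge(1,1)$ and $x_2'\ge N|x_1'|$. If $z\ge0$, the first condition shows that its cost, measured from the apex, is at least $v_0$. If $z\le-1$, its cost is at least
$$(1-\kappa_t)\sigma(R+t)+tx_1'+x_2',$$
with equality for $z=-1$. Here $x'\equiv(-\theta,-y_2-\sigma R)$ modulo $\zz^2$. Since $N-t>1$, the minimum of $tx_1'+x_2'$ under the second condition is attained at $(-\theta,\,N\theta+1-f_1)$ or at $(1-\theta,\,N(1-\theta)+1-f_2)$. These give $v_1$ and $v_2$, so $\nu\ge v$.

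The point for $v_2$ is always feasible, and the point for $v_1$ is feasible if $\sigma\ge1$. The point $(1,1,0)$ for $v_0$ is feasible if $\sigma\le K-1$, because $R\ge2N$. If $\sigma<1$, then $v_2=O(N)$. If $\sigma>K-1$, then $(1,N+1,0)$ is feasible and costs $O(N)$.
\end{proof}

\noindent
{\sl Proof of Proposition \ref{gadgets}(b):}
In the weighted mean of the $v_i$, the terms in $\sigma$ and $\theta$ cancel:
\begin{gather*}
\textstyle\sum_i\pi_iv_i=T-\pi_0(ty_1+y_2)-\pi_1f_1-\pi_2f_2,\\
T=\kappa_t(1-\kappa_t)K(R+t)+\pi_0t+1+\kappa_t\frac{N^2-t^2}{2N}.
\end{gather*}
Put $\delta(t)=\frac12-\frac{Dt}{2N}\in[\frac14,\frac12]$. We claim that
$$T-\pi_0t\,\delta(t)/R=\lambda_0(t)+O(N^{-2})$$
for an explicit affine function $\lambda_0$, of order $N^6$. Indeed, the first term of $T$ is an affine function minus $(\kappa_t-\kappa)^2K(R+t)=O(N^{-2})$. In all other terms we may replace $\kappa_t$ by $\kappa$. The coefficient of $t^2$ is then
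$$-\frac\kappa{2N}+\frac{(1-\kappa)D}{2NR}=0 .$$
This proves the claim, and we obtain
\begin{equation}\label{balance}
\begin{split}
v-\lambda_0(t)={}&\pi_0t\Bigl(\frac{\delta(t)}R-y_1\Bigr)-\pi_0y_2-\pi_1f_1-\pi_2f_2\\
&-\textstyle\sum_i\pi_i(v_i-v)+O(N^{-2}).
\end{split}
\end{equation}

We need three more relations. The definitions of $f_1,f_2$ and the congruence $\sigma\equiv\theta-y_1\pmod 1$ give
\begin{gather}
j:=2N\theta-N-f_1+f_2\in\zz,\qquad v_1-v_2=j-t,\label{rel1}\\
2f_2-f_1\equiv y_2-Ry_1-D\theta\pmod1.\label{rel2}
\end{gather}
Also $v_1-v_0=(R+t)(\sigma-\kappa_tK)+N\theta+O(q)$. If $\theta=\frac12+O(q/N)$ and $y_1=O(q^3/N)$, then (\ref{kappa}) turns this into
\begin{equation}\label{rel3}
v_1-v_0=(R+t)\Bigl(k-\kappa K-R't-\frac{a-t^2}q\Bigr)+O(q^3).
\end{equation}
Let $\varepsilon=q^{-4}/N$. Since $N\ge q^{10}$, we have $q^4/N^2\le\varepsilon/q^2$.

Suppose that $\mu(B,w(t))>\lambda_0(t)-\varepsilon$ for some $t\in I$. By Lemma \ref{three}, some apex has $v>\lambda_0(t)-\varepsilon$. The only positive main term in (\ref{balance}) is $\pi_0t\,\delta(t)/R=O(q/N)$. Hence $y_1,y_2,f_1,f_2$ and all $v_i-v$ are $O(q^3/N)$. By (\ref{rel1}),
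$$\theta=\frac12+\frac t{2N}+O(q^3/N^2).$$
Since $D$ is odd, (\ref{rel2}) now gives $Ry_1\equiv\delta(t)+O(q^3/N)\pmod1$. As $y_1>0$, we conclude that $Ry_1\ge\delta(t)-O(q^3/N)$.

We return to (\ref{balance}), whose first term is now at most $O(q^4/N^2)$. This yields $\pi_i(v_i-v)=O(\varepsilon)$ for all $i$, so $j-t=O(q^{-2}/N)$ by (\ref{rel1}). In particular $1\le j\le r$ and $R't=R'j+O(q^{-3})$. By (\ref{rel3}),
$$k-\kappa K-R'j-\frac{a-j^2}q=O(q^{-3}).$$
The left side is a multiple of $1/q$, so it is zero. Thus $j^2\equiv a\pmod q$.

Conversely, let $j$ solve the congruence. Choose the apex with
$$y_1=\frac{\delta(j)}R,\qquad y_2=N^{-2},\qquad\theta=\frac12+\frac j{2N},\qquad k=\kappa K+R'j+\frac{a-j^2}q,$$
and $\sigma=k+\theta-y_1\in[1,K-1]$. Relations (\ref{rel1}) and (\ref{rel2}) give $f_1=f_2=N^{-2}$ and $v_1-v_2=j-t$. Relation (\ref{rel3}) becomes
$$v_1-v_0=(R+t)\Bigl(R'-\frac{t+j}q\Bigr)(j-t)+O(q^3).$$
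By continuity, $v_0=v_1$ at some $t=j+O(q^4/N^2)$. There every term on the right of (\ref{balance}) is $O(q^4/N^2)$, so $\mu(B,w(t))\ge\lambda_0(t)-\varepsilon/3$.

The proposition follows with $\lambda=\lambda_0-2\varepsilon/3$ and $\eta=\varepsilon/3$. \qed

\section{The gap function in codimension two}

In this section we prove Theorem \ref{main}(a) by arranging the linear pieces of the gap function in polynomially many progressions. Let the columns of $B$ form a basis of $\ker A\cap\zz^n$, and let $b_1,\dots,b_n$ be its rows. The gap is a positively homogeneous function of $w=cB$. If $c^0B$ and $c^1B$ are linearly dependent, it suffices to evaluate the gap at the endpoints and where $w=0$. So we assume that they are independent and that $n-d=2$.

The lines $b_i\cdot x=0$ cut the plane into pointed closed sectors. A sum of vectors from one sector is \emph{conformal}. The union $G$ of the Hilbert bases of the sectors is the \emph{Graver basis}, and every lattice vector is a conformal sum of its elements. The Hilbert basis of a sector consists of the lattice points on the bounded edges of the convex hull of its nonzero lattice points. These \emph{edges} are polynomial in number and are found by continued fractions (cf.\ \cite{Sca}). The points on an edge have the form
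$$h_j=h_0+jv\quad(0\le j\le J),\qquad\det(h_0,v)=\pm1 .$$
We call $h_0$ and $h_J$ \emph{corners}, and the other points \emph{inner}. For an inner point $h$, let $\mathcal N(h)=\{\pm h,\ \pm v,\ \pm h\pm v\}$.

A \emph{configuration} is a family of lattice vectors $(g_i)_{i\in\tau}$, with $\tau\subseteq\{1,\dots,n\}$, such that the numbers $u_i=b_i\cdot g_i-1$ satisfy $u_i\ge0$ and $u_i\ge b_i\cdot g_l$ for $l\ne i$. Its polygon is $P=\{x:b_i\cdot x\le u_i\text{ for }i\in\tau\}$. A lattice point $p\in P$ with $w\cdot p>0$ is \emph{improving}. Since $u\ge0$, every conformal decomposition of an improving point has an improving summand. The configuration is \emph{active} if all $w\cdot g_i$ are positive and there is no improving point. Its \emph{value} is $\sup\{w\cdot x:x\in P\}$.

The following is a form of the gap theorem \cite[Theorem 2.1]{HS}.

\begin{lemma}\label{config}
Every active configuration has value at most $\gap(A,c)$. Equality holds for some active configuration contained in $G$.
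\end{lemma}

\begin{proof}
Given $y\in P$, extend $u$ by integers $u_i\ge\max(0,b_i\cdot y)$ for $i\notin\tau$. Then $u$ is optimal in (\ref{ip}) for $b=Au$, and $u-By$ is feasible for the relaxation. So $w\cdot y\le\gap(A,c)$.

Conversely, start with an optimal $u\in\nn^n$ that attains the gap. Raise its coordinates in turn as far as possible without creating an improving point, and let $\tau$ index those that stay finite. For each $i\in\tau$, raising $u_i$ by one would create an improving point $g_i$, which we may take in $G$. These points form the required configuration.
\end{proof}

\begin{lemma}\label{local}
Suppose that a configuration has all $w\cdot g_i>0$ and contains an inner point $h$. It is active if and only if $\mathcal N(h)$ contains no improving point. If it is active and contained in $G$, then it is contained in $\mathcal N(h)$.
\end{lemma}

\begin{proof}
Let $h=h_j$. If $h,p$ is a lattice basis, then $p=\pm v+eh$ with $e\in\zz$. For $|e|\le1$ we have $p\in\mathcal N(h)$. For $|e|\ge2$ the vector $p=\pm\bigl(h_{j\pm1}+(|e|-1)h\bigr)$ is a proper conformal sum of elements of $\mathcal N(h)$, and so $p\notin G$.

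No improving point is a multiple of $h$. If there is one, choose it as a point $p$ that minimizes $|\det(h,p)|$. Any lattice point $x$ of the triangle $0,h,p$ other than a vertex would have $w\cdot x>0$ and $b_i\cdot x<u_i+1$ for all $i\in\tau$. It would be improving, with a smaller determinant. So $h,p$ is a basis, and $\mathcal N(h)$ contains an improving point.

Now let the configuration be active, and let $g_l\ne h$ be one of its members. The defining inequalities and the signs of $w$ show that $g_l$ is not parallel to $h$. As before, any lattice point of the triangle $0,h,g_l$ other than a vertex would be improving. So $h,g_l$ is a basis, and $g_l\in G$ forces $g_l\in\mathcal N(h)$.
\end{proof}

\noindent
{\sl Proof of Theorem \ref{main}(a):}
By the two lemmas, the gap is the largest value of an active configuration of one of two kinds. Those of the first kind consist of corners, and there are polynomially many. Those of the second kind contain an inner point $h_j$ and have $g_i=e_ih_j+e_i'v$ with $e_i,e_i'\in\{0,\pm1\}$. They form polynomially many families indexed by $j$.

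Parametrize the segment by $t$, and cut it wherever $w(t)$ vanishes on a corner or on the direction of an edge. Fix one of the resulting open intervals. On it, $w$ is parallel to no nonzero $b_i$, and the line $w^\perp$ crosses one fixed edge $h_0+[0,J]v$ and its negative. Define $s$ by $w\cdot(h_0+sv)=0$. This is a strictly monotone fractional linear function of $t$. Suppose that $k<s<k+1$ with $k\in\zz$. The sign of $w$ on the points $\pm h_j$ of these two edges depends only on whether $j\le k$. On each other edge, and on each edge direction, the sign of $w$ is constant.

For a configuration of the first kind, $P$ contains an interval of the lattice points of each edge. Only the ends of these intervals need to be tested for being improving. So the configuration is active for a computable interval of $k$. Its value is then attained at a vertex of $P$.

For a family of the second kind, each potential vertex of $P$ is an affine function of $j$. Fix one, and require that member $j$ is an active configuration having this vertex. By Lemma \ref{local}, this is a Boolean combination of boundedly many comparisons of $j$ with constants and with numbers $k+\text{constant}$. The objective is affine in $j$, so only the ends of the resulting integer intervals matter. Each end is a constant or $k$ plus a constant, taken from a computable list of bounded length. We substitute each of them for $j$.

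We have now computed polynomially many affine maps $y_e:\rr\to\rr^2$ and integer intervals $Z_e$ such that
$$\gap(A,c(t))=\max\{\,w(t)\cdot y_e(k)\ :\ k\in Z_e\,\}\qquad\text{for }k<s<k+1 .$$
By Lemma \ref{cont}, this also holds on the closure $I_k$ of that range of $t$. For fixed $k$, the extreme values occur at an end of $I_k$ or where two of the affine functions $w(t)\cdot y_e(k)$ cross. These candidates for $t$ form a list of polynomially many rational functions of $k$ of bounded degree.

Whether a candidate lies in $I_k$, which index $e$ gives the maximum there, and whether that maximum increases with $k$ are all decided by the signs of polynomially many univariate rational functions of bounded degree. Locate their real zeros and poles between consecutive integers. This splits the range of $k$ into polynomially many integer intervals. On each interval, each candidate is valid everywhere or nowhere, and its gap is monotone in $k$. It remains to evaluate the candidates at the ends of these intervals. \qed

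\section{Integer hulls, bounded programs and approximation}

\noindent
{\sl Proof of Theorem \ref{haus}:}
Let $C=\{Bx\ge0\}$, with dual cone $C^*$. The integer hull of $y+C$ has recession cone $C$, so $y$ is a point of $y+C$ farthest from it. By duality,
$$\operatorname{depth}(C)=\sup\{\,\mu(B,w)\ :\ w\in C^*,\ \|w\|_1\le1\,\}.$$
Write $w\preceq w'$ if $w'-w\in C^*$. The function $\mu(B,\cdot)$ is monotone for this order.

Take the data of Proposition \ref{gadgets}(b) and divide $w(t)$ by $\lambda(t)$. We get a segment $[w^0,w^1]$ in the interior of $C^*$ and a number $\eta\in(0,1)$ of polynomial size. The maximum of $\mu$ on the segment is at least $1+\eta$ for solvable triples, and at most $1-\eta$ otherwise.

Let $X$ be the matrix with rows $w^0,w^1,0$. Choose an integer $h>0$ with $hX$ integral, and write $hX=P\Delta Q$ in Smith normal form. If $\Pi$ is the permutation matrix of a $3$-cycle, then $\det(M\Delta+\Pi)=M^3\det\Delta+1=1$. So $X_M=MhX+P\Pi Q$ is unimodular for every integer $M$. Therefore $\operatorname{depth}(X_MC)/(Mh)$ is the supremum of $\mu(B,\cdot)$ on $C^*\cap Z$, where $Z$ is the convex hull of the rows of $\pm X_M/(Mh)$.

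These rows tend to $\pm w^0,\pm w^1,0$ at rate $1/M$. So for some computable $M$ of polynomial size, two things hold. Every $z\in Z$ satisfies $z\preceq(1+\eta/2)w$ for some $w\in[w^0,w^1]$. Every $w\in[w^0,w^1]$ satisfies $(1-\eta/2)w\preceq z$ for some $z\in Z$. By monotonicity, $\operatorname{depth}(X_MC)>Mh$ exactly when the triple is solvable. \qed

\medskip
The knapsacks of Lemma \ref{transfer} have coefficients of both signs, so their feasible regions are unbounded. One more equation removes this feature.

\begin{prop}
\textsc{MinGap} and \textsc{MaxGap} are NP-complete for $2\times6$ matrices with positive entries.
\end{prop}

\begin{proof}
Start with a $1\times4$ instance from the proof of Theorem \ref{main}(b), and put
$$A'=\begin{bmatrix}A&0&0\\ \mathbf 1&1&E\end{bmatrix},\qquad c'=(c,\,0,\,-H),\qquad\mathbf1=(1,1,1,1).$$
Let $A''$ be $A'$ without its last column, and let $\rho=\max(1,\rho_A,\rho_{A''})$. Choose $H>0$ with $H\ge\rho\|c\|_\infty$ on the segment, let $E\ge\rho+5$ be an integer, and put $\delta=H/E$. We show that
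$$|\gap(A',c')-H-\gap(A,c)|\le(\rho+5)\delta .$$
This suffices: we can make $\delta$ as small as needed with $E$ of polynomial size, and adding a multiple of the second row to the first makes $A'$ positive.

Write $|v|=\|v\|_1$. For a feasible right-hand side $(b,b')$, the relaxation has value $(c+\delta\mathbf1)\cdot v-\delta b'$, where $v\ge0$ minimizes this expression subject to $Av=b$ and $|v|\le b'$. If $|v|\le b'-\rho$, then $v$ is optimal without the last constraint. Proximity gives an optimal integer $u$ for the cost $c+\delta\mathbf 1$ with $|u|\le b'$. Completing it with $u_5<E$ bounds the difference of the optimal values by
$$\gap(A,c+\delta\mathbf1)+H\le\gap(A,c)+H+\rho\delta .$$
If $|v|>b'-\rho$, proximity for $A''$ gives an integer solution with $u_6=0$ whose cost exceeds the relaxed optimum by at most $H+\rho\delta$.

For the lower bound, take solutions $u,v$ that attain $\gap(A,c)$. Subtracting the coordinatewise minimum of $u$ and $\lfloor v\rfloor$ from both, we may assume $|u|,|v|\le\rho+4$. The choice $b'=E-1$ forces $u_6=0$ in the integer program, while the relaxation gains $\delta(E-1-|v|)\ge H-(\rho+5)\delta$.
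\end{proof}

Our reductions distinguish values with exponentially small relative difference. Unless P${}={}$NP, this cannot be avoided.

\begin{prop}
For fixed $n$, the minimum and the maximum of the gap on a segment can be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\end{prop}

\begin{proof}
The reduced costs for the bases of $A$ are linear forms in $c$, and their number is bounded. Given an optimal basis for $b$, the difference of the two optimal values is the least total reduced cost of an integer solution. Suppose that each of the forms has the same sign at $c$ and $c'$, with values within a factor $1+\varepsilon$. Then the optimal bases agree, and the two gaps are within a factor $1+\varepsilon$.

At an optimum provided by Lemma \ref{cont}, each form is zero or has absolute value in $[2^{-L},2^L]$, where $L$ is polynomially bounded. We may assume that $1/\varepsilon$ is an integer. Cut the segment wherever a nonconstant form equals $0$ or $\pm(1+\varepsilon)^j$ with $|j|\le L/\varepsilon$. Evaluate the gap at the ends and the midpoint of each piece, and return the best value.
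\end{proof}

\begin{rmk}
Theorem \ref{main} covers all formats of general integer matrices. Two restricted cases remain open here: nonnegative matrices with $n-d=3$, and the maximum of the lattice programming gap for lattices of finite index in $\zz^3$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{Ali} I.~Aliev, On the lattice programming gap of the group problems, \emph{Oper. Res. Lett.} 43 (2015), 199--202.

\bibitem{AG} I.~Aliev and P.~Gruber, An optimal lower bound for the Frobenius problem, \emph{J. Number Theory} 123 (2007), 71--79.

\bibitem{AHO} I.~Aliev, M.~Henk and T.~Oertel, Distances to lattice points in knapsack polyhedra, arXiv:1805.04592.

\bibitem{DHKW} J.~De Loera, R.~Hemmecke, M.~K\"oppe and R.~Weismantel, Integer polynomial optimization in fixed dimension, \emph{Math. Oper. Res.} 31 (2006), 147--153.

\bibitem{EH} F.~Eisenbrand and N.~H\"ahnle, Minimizing the number of lattice points in a translated polygon, arXiv:1207.0979.

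\bibitem{EHPS} F.~Eisenbrand, N.~H\"ahnle, D.~P\'alv\"olgyi and G.~Shmonin, Testing additive integrality gaps, \emph{Math. Program.} 141 (2013), 257--271.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin, Parametric integer programming in fixed dimension, \emph{Math. Oper. Res.} 33 (2008), 839--850; arXiv:0801.4336.

\bibitem{HS} S.~Ho\c sten and B.~Sturmfels, Computing the integer programming gap, \emph{Combinatorica} 27 (2007), 367--382; arXiv:math/0301266.

\bibitem{Kan} R.~Kannan, Lattice translates of a polytope and the Frobenius problem, \emph{Combinatorica} 12 (1992), 161--177.

\bibitem{MA} K.~Manders and L.~Adleman, NP-complete decision problems for binary quadratics, \emph{J. Comput. System Sci.} 16 (1978), 168--184.

\bibitem{NP} D.~Nguyen and I.~Pak, Short Presburger arithmetic is hard, arXiv:1708.08179.

\bibitem{Sca} H.~Scarf, Production sets with indivisibilities, Part II: The case of two activities, \emph{Econometrica} 49 (1981), 395--423.

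\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\end{thebibliography}

\end{document}
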